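\documentclass[onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\Zero}{\mathbf{0}}
\DeclareMathOperator{\wt}{wt}

\title{A Short Proof of Square-Root Bounds for Perfect Codes in the Symmetric Limited-Magnitude Error Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perfect code correcting $e$ errors of magnitude at most $s$, where $1\leq e<n$, is a tiling of $\Z^n$ by the symmetric limited-magnitude error ball. Using an Elias-type argument and quadratic programming, Guan and Wei showed that such a code satisfies $e<\sqrt{12.36n}$ when $s\geq3$ and $n\geq61$, apart from an exceptional range for $s=3$. We give a short proof of the stronger inequality $3e(e+1)\leq16n$ for every $s\geq2$, with no exceptional range and no lattice assumption. The proof looks only at the tiles that meet one small cube, and needs neither averaging nor optimization. For $s=1$ we keep the Elias-type approach and obtain $e<\sqrt{10n}$, provided that $e\leq n/2-3$, or that $n\geq168$ and $e\leq5n/8-11$. Together these results imply both main theorems of Guan and Wei on tilings. Their bound on packing density follows from the inequality used for $s=1$.
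\end{abstract}

\section{Introduction}

A multilevel flash memory stores a vector of integers, and its typical errors move a few entries by a small amount \cite{Cassuto,Schwartz}. Similar \emph{limited-magnitude errors} occur in DNA-based storage \cite{WSrec}. In the symmetric model, at most $e$ of the $n$ entries change, each by at most $s$ in either direction. The possible errors form the ball
\[
V(n,e,s)\triangleq\{\vv\in\Z^n:\ \wt(\vv)\leq e\text{ and every entry of }\vv\text{ has magnitude at most }s\},
\]
where $\wt$ is the Hamming weight. Codes for this channel are packings of $\Z^n$ by translates of $V(n,e,s)$, and \emph{perfect codes} are tilings. For $e=n$ the ball is a cube and tiles trivially, so we assume throughout that $1\leq e<n$ and $s\geq1$.

Tilings with $e=1$ are the classical tilings by crosses \cite{SteinSzabo}. For $e=2$, lattice tilings by limited-magnitude balls have been classified for several magnitudes \cite{ZLG,LTWZ}. For larger $e$, Xiao \cite{Xiao} recently found congruence obstructions to lattice tilings. Less is known without a lattice structure. Wei and Schwartz \cite[Theorem 7]{WStile} ruled out $e\geq(4n-2)/5$ for $s\geq2$ and $n\geq3$. Guan and Wei then adapted the Elias bound to this channel and obtained the following restrictions.

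\begin{theorem}[\cite{GW}]\label{thm:GW}
Suppose that $V(n,e,s)$ tiles $\Z^n$, where $1\leq e<n$.
\begin{enumerate}
\item Let $s\geq3$ and $n\geq61$. Then $e<\sqrt{12.36n}$, unless $s=3$, $n\leq1347$ and $\frac23(n-1)<e<\frac{4n-2}5$.
\item Let $s=2$. For $3\leq n\leq1200$, we have $e<\sqrt{\frac{12}5n\log_{4/3}\frac{3n}2}$ unless $\frac34n-\lceil\log_{4/3}\frac{3n}2\rceil\leq e<\frac{4n-2}5$. For $n\geq1201$, we have $e<\sqrt{8.80n\log_2n}$ unless $\frac{11}{15}n<e<\frac{4n-2}5$.
\item Let $s=1$. For $3\leq n\leq1590$, we have $e<\sqrt{2n\log_2n}$ unless $e\geq\frac12n-\lceil\log_2n\rceil$. For $n\geq1591$, we have $e<\sqrt{9.92n\log_2n}$ unless $e>\frac35n$.
\end{enumerate}
\end{theorem}

The proof in \cite{GW} finds a ball with many codewords by averaging, and bounds their mean distance by quadratic programming. It solves one program for each of $s=1,2,3$ and a further one for general $s$. The last of these is followed by a case analysis that relies on the theorem of Wei and Schwartz.

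This paper gives a simpler proof of Theorem~\ref{thm:GW}. Its first two parts follow from a single inequality.

\begin{theorem}\label{thm:main}
Let $s\geq2$ and $1\leq e<n$. If $V(n,e,s)$ tiles $\Z^n$, then
\[
3e(e+1)\leq16n.
\]
In particular, $e<\sqrt{16n/3}$.
\end{theorem}

The whole proof consists of Proposition~\ref{prop:sign} and Sections~\ref{sec:cube} and~\ref{sec:count}. It exhibits more than $e/2$ subsets of size $e$ in a set of size $2n$, any two of which share at most one element. The third part of Theorem~\ref{thm:GW} follows from the next result.

\begin{theorem}\label{thm:one}
If $V(n,e,1)$ tiles $\Z^n$, then $e<\sqrt{10n}$ in each of the following cases:
\begin{enumerate}
\item $e\leq\frac12n-3$;
\item $n\geq168$ and $e\leq\frac58n-11$.
\end{enumerate}
\end{theorem}

The inequality behind Theorem~\ref{thm:one} holds for all packings and all $s$. It therefore also gives the remaining main result of \cite{GW}.

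\begin{theorem}[\cite{GW}]\label{thm:density}
Let $s\geq1$, $1\leq e<n$ and $(e+1)^2>2n$. Every packing of $\Z^n$ by $V(n,e,s)$ has density
\[
\delta\leq\frac{1}{\frac{(e+1)^2}{n}-2}\cdot\frac{e(e+1)}{s(n-e)}.
\]
\end{theorem}

All proofs are self-contained, but several ideas come from earlier work. The closest precedent for our local argument is the proof of \cite[Theorem 7]{WStile}, which places one tile at the origin and examines the tiles covering two further vectors. Post \cite{Post} studied perfect Lee codes through their intersections with unit cubes. Passing from the codewords near a point to sets with small intersections is classical in the Hamming metric \cite{MS}. The distance criterion in Section~\ref{sec:prelim} is from \cite{GW}, which adapts it from \cite{WSrec}. Section~\ref{sec:ball} is the Elias argument of \cite{GW}, with Johnson's count \cite{Johnson} in place of the quadratic programs. What we add is the cube argument for $s\geq2$, the use of signed supports to treat all magnitudes together, and the observation that for $s=1$ it suffices to enlarge the radius by a constant.

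\section{Preliminary}\label{sec:prelim}

We write $[a,b]$ for the set of integers from $a$ to $b$, and $\vv[i]$ for the $i$-th entry of $\vv$. Put $V\triangleq V(n,e,s)$, and note that $V=-V$. A \emph{code} is a nonempty set $\cC\subseteq\Z^n$ for which the balls $\vc+V$, $\vc\in\cC$, are pairwise disjoint. It is \emph{perfect} if these balls also cover $\Z^n$. Its \emph{density} is
\[
\delta\triangleq\limsup_{L\to\infty}\frac{|\cC\cap[-L,L]^n|\cdot|V|}{(2L+1)^n}.
\]
A perfect code has $\delta=1$, since the balls centered in $[-L,L]^n$ cover $[-L+s,L-s]^n$ and lie in $[-L-s,L+s]^n$.

The \emph{signed support} of $\vv\in\Z^n$ is
\[
\sigma(\vv)\triangleq\{(i,+):\vv[i]>0\}\cup\{(i,-):\vv[i]<0\}.
\]
It has $\wt(\vv)$ elements and lies in the $2n$-element set $[1,n]\times\{+,-\}$. The following proposition is the only consequence of disjointness that needs any work.

\begin{proposition}\label{prop:sign}
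Let $\vc=\vy+\vu$ and $\vc'=\vy'+\vu'$ be distinct codewords of a code. Suppose that $\vu,\vu',\vy-\vy'\in[-s,s]^n$ and $\vc-\vc'\in[-2s,2s]^n$. Then
\[
|\sigma(\vu)\cap\sigma(\vu')|\leq\wt(\vu)+\wt(\vu')+\wt(\vy-\vy')-(2e+1).
\]
If $s=1$, the inequality remains true with its left side doubled.
\end{proposition}

\begin{IEEEproof}
Put $\|\vv\|\triangleq\sum_i\lceil|\vv[i]|/s\rceil$. This function is subadditive and equals $\wt(\vv)$ on $[-s,s]^n$.

We first show that $\|\vc-\vc'\|\geq2e+1$. Let $\vc-\vc'$ have $M$ entries of magnitude greater than $s$ and $N$ other nonzero entries, and suppose that $\|\vc-\vc'\|=2M+N\leq2e$. Write $\vc-\vc'=\va+\vb$ as follows. Split each of the $M$ large entries into two summands in $[-s,s]$. Give each of the $N$ small entries to one of $\va,\vb$, at most $e-M$ to each. Then $\va,\vb\in V$, so $\vc-\va=\vc'+\vb$ lies in two balls, a contradiction.

Hence $2e+1\leq\wt(\vy-\vy')+\|\vu-\vu'\|$. Each coordinate contributes no more to $\|\vu-\vu'\|$ than to $\wt(\vu)+\wt(\vu')$. A coordinate where $\vu$ and $\vu'$ are both positive or both negative contributes $2$ to the latter. It contributes at most $1$ to the former, and $0$ if $s=1$. Both claims follow.
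\end{IEEEproof}

\section{Necessary Conditions for Perfect Codes}

For $s\geq2$ the argument has three steps.
\begin{enumerate}
\item \textbf{A small cube:} We place a cube just outside one tile. That tile constrains the signs of the errors leading to the points of the cube.
\item \textbf{Many codewords:} We find a point of the cube that has at least $(e+1)/2$ neighbors in pairwise different tiles.
\item \textbf{Counting:} The signed supports of the errors at these neighbors are almost disjoint, and they must fit into a set of size $2n$.
\end{enumerate}
We then turn to $s=1$, which is handled by averaging.

\subsection{Codewords Around a Small Cube}\label{sec:cube}

Let $s\geq2$, and let $\cC$ be a perfect code, translated so that $\Zero\in\cC$. Since $e<n$, we may define
\[
S\triangleq[1,e+1],\qquad Q\triangleq\{1,2\}^{e+1}\times\{0\}^{n-e-1}.
\]
For $\vy\in Q$, let $\vc(\vy)$ be the unique codeword whose ball contains $\vy$, and put
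\[
\vu(\vy)\triangleq\vc(\vy)-\vy\in V,\qquad F(\vy)\triangleq\sigma(\vu(\vy)).
\]

\begin{lemma}\label{lem:cube}
Let $\vy,\vy'\in Q$.
\begin{enumerate}
\item[(a)] The vector $\vu(\vy)$ has weight exactly $e$ and is nonnegative on $S$.
\item[(b)] If $\vc(\vy)\neq\vc(\vy')$, then $|F(\vy)\cap F(\vy')|\leq\wt(\vy-\vy')-1$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Since $\wt(\vy)=e+1$, we have $\vc(\vy)\neq\Zero$. Since $s\geq2$, we have $-\vy\in[-s,s]^n$ and $\vc(\vy)\in[-2s,2s]^n$. Proposition~\ref{prop:sign}, applied to $\vc(\vy)=\vy+\vu(\vy)$ and $\Zero=\vy+(-\vy)$, gives
\[
0\leq|F(\vy)\cap(S\times\{-\})|\leq\wt(\vu(\vy))-e\leq0.
\]
Equality throughout is the claim.

(b) By (a), both codewords have entries in $[1,s+2]$ on $S$ and in $[-s,s]$ elsewhere. Their difference therefore lies in $[-2s,2s]^n$. Apply Proposition~\ref{prop:sign} to $\vy+\vu(\vy)$ and $\vy'+\vu(\vy')$.
\end{IEEEproof}

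For $\vy\in Q$ and $j\in S$, let $\vy^j\in Q$ be obtained from $\vy$ by switching the $j$-th entry between $1$ and $2$. Let
\[
T(\vy)\triangleq\{j\in S:\vu(\vy)[j]=0\}.
\]
This set is nonempty because $\wt(\vu(\vy))=e<|S|$.

\begin{lemma}\label{lem:many}
\begin{enumerate}
\item[(a)] Some $\vy\in Q$ satisfies $|T(\vy)|\geq(e+1)/2$.
\item[(b)] For every $\vy\in Q$, the codewords $\vc(\vy^j)$ with $j\in T(\vy)$ are pairwise distinct.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\vy\in Q$ and $j\in T(\vy)$. Then $\vc(\vy)-\vy^j$ has weight $e+1$, so $\vc(\vy^j)\neq\vc(\vy)$.

(a) By Lemma~\ref{lem:cube}(b), the sets $F(\vy)$ and $F(\vy^j)$ are disjoint. If some $i\in S$ lay in neither $T(\vy)$ nor $T(\vy^j)$, then both sets would contain $(i,+)$, by Lemma~\ref{lem:cube}(a). Thus $T(\vy)\cup T(\vy^j)=S$, and one of $\vy,\vy^j$ has the required property.

(b) Suppose that $\vc(\vy^j)=\vc(\vy^k)=\vc$ for distinct $j,k\in T(\vy)$. Let $\vz\in Q$ be $\vy$ with both entries $j$ and $k$ switched. In each coordinate, $\vy$ and $\vz$ have the same two entries as $\vy^j$ and $\vy^k$, up to order. Hence $\vc-\vy$ and $\vc-\vz$ lie in $[-s,s]^n$, and
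\[
\wt(\vc-\vy)+\wt(\vc-\vz)=\wt(\vc-\vy^j)+\wt(\vc-\vy^k)=2e.
\]
As $\vc\neq\vc(\vy)$, the first weight exceeds $e$, so the second is less than $e$. Then $\vc=\vc(\vz)$ and $\wt(\vu(\vz))<e$, contrary to Lemma~\ref{lem:cube}(a).
\end{IEEEproof}

\subsection{Cases with $s\geq2$}\label{sec:count}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Put $m\triangleq\lceil(e+1)/2\rceil$. By Lemma~\ref{lem:many}, there are $\vy\in Q$ and $m$ indices $j\in S$ for which the codewords $\vc(\vy^j)$ are pairwise distinct. Any two of the points $\vy^j$ differ in two coordinates. By Lemma~\ref{lem:cube}, the $m$ sets $F(\vy^j)$ have size $e$, and any two share at most one element. List them in any order. The $k$-th has at least $e-(k-1)$ elements outside the earlier ones. Since $m-1\leq e/2$, we obtain
\[
2n\geq\sum_{k=1}^m(e-k+1)=m\left(e-\frac{m-1}2\right)\geq\frac{e+1}2\cdot\frac{3e}4.
\]
This is the required inequality.
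\end{IEEEproof}

Parts 1) and 2) of Theorem~\ref{thm:GW} follow at once, since for $n\geq3$ each of the numbers $12.36$, $\frac{12}5\log_{4/3}\frac{3n}2$ and $8.80\log_2n$ exceeds $16/3$. None of their exceptional ranges is needed.

\subsection{Codewords in a Larger Ball}\label{sec:ball}

The next lemma holds for every $s\geq1$ and does not require the code to be perfect.

\begin{lemma}\label{lem:ball}
Let $\cC$ be a code of density $\delta$, let $r\geq1$ be an integer, and suppose that $t\triangleq e+r\leq n$. Let $K$ be the largest number of codewords in a translate of $V(n,t,s)$. Then
\begin{equation}\label{eq:lower}
K\geq\delta\left(\frac{2s(n-t+1)}t\right)^r
\end{equation}
and
\begin{equation}\label{eq:upper}
K\left(\frac{\lambda t^2}{2n}-(2r-1)\right)\leq\lambda t-(2r-1),
\end{equation}
where $\lambda=1$. If $s=1$, then \eqref{eq:upper} also holds with $\lambda=2$.
\end{lemma}

\begin{IEEEproof}
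Write $V_j\triangleq V(n,j,s)$. Counting the pairs $(\vx,\vc)$ with $\vc\in\cC\cap[-L,L]^n$ and $\vc\in\vx+V_t$ gives
\[
|\cC\cap[-L,L]^n|\cdot|V_t|\leq K(2L+2s+1)^n.
\]
Letting $L\to\infty$, we get $K\geq\delta|V_t|/|V_e|$. Each vector of $V_{j-1}$ yields at least $2s(n-j+1)$ vectors of $V_j$ by making one zero entry nonzero, and each vector of $V_j$ arises at most $j$ times. So $|V_j|/|V_{j-1}|\geq2s(n-j+1)/j$. Multiplying over $j\in[e+1,t]$ proves \eqref{eq:lower}.

Now translate $\cC$ so that $V_t$ contains $K$ codewords, and let $w\leq t$ be their mean weight. For $p\in[1,n]\times\{+,-\}$, let $d_p$ count those whose signed support contains $p$, so that $\sum_pd_p=Kw$. Sum Proposition~\ref{prop:sign}, with $\vy=\vy'=\Zero$, over all ordered pairs of distinct codewords in $V_t$. With the Cauchy--Schwarz inequality, this gives
\[
K(K-1)(2w-2e-1)\geq\lambda\sum_pd_p(d_p-1)\geq\lambda\left(\frac{K^2w^2}{2n}-Kw\right).
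\]
Thus $\varphi(w)\geq0$, where $\varphi(x)\triangleq(K-1)(2x-2e-1)+\lambda x-\lambda Kx^2/(2n)$. For real $x\leq n$ we have $\varphi'(x)\geq(2-\lambda)(K-1)\geq0$. Hence $\varphi(t)\geq0$, which is \eqref{eq:upper}.
\end{IEEEproof}

\subsection{The Case $s=1$}

\begin{lemma}\label{lem:one}
Let $0<\alpha<1$ and an integer $r\geq1$ satisfy $\alpha\bigl(2(1-\alpha)/\alpha\bigr)^r\geq4$. If $V(n,e,1)$ tiles $\Z^n$ and $e+r\leq\alpha n$, then $(e+r)^2<(4r-2)n$.
\end{lemma}

\begin{IEEEproof}
Put $t=e+r$. The function $x\bigl(2(1-x)/x\bigr)^r$ decreases on $0<x<1$, and $t/n\leq\alpha$. So \eqref{eq:lower} with $\delta=1$ gives $Kt/n\geq4$. If $t^2\geq(4r-2)n$, then \eqref{eq:upper} with $\lambda=2$ gives $Kt^2/(2n)<2t$, that is, $Kt/n<4$. This is a contradiction.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:one}]
In case 1), Lemma~\ref{lem:one} with $(\alpha,r)=(\frac12,3)$ gives $(e+3)^2<10n$. In case 2), take $(\alpha,r)=(\frac58,11)$, which is allowed because $\frac58(\frac65)^{11}>4$. Then $(e+11)^2<42n\leq n^2/4$, so case 1) applies.
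\end{IEEEproof}

To deduce part 3) of Theorem~\ref{thm:GW}, suppose first that $n\geq1591$ and $e\leq\frac35n$. Then $e\leq\frac58n-11$, so $e^2<10n<9.92n\log_2n$. Suppose next that $n\geq3$ and $e<\frac12n-\lceil\log_2n\rceil$. If $n\geq32$, then case 1) of Theorem~\ref{thm:one} gives $e^2<10n\leq2n\log_2n$. If $n<32$, then $n\leq8\log_2n$, so $e^2<n^2/4\leq2n\log_2n$. This completes the proof of Theorem~\ref{thm:GW}.

\section{Extension to Packings}

Taking the smallest possible radius in Lemma~\ref{lem:ball} gives the density bound.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:density}]
With $r=\lambda=1$, inequalities \eqref{eq:lower} and \eqref{eq:upper} read
\[
K\geq\delta\cdot\frac{2s(n-e)}{e+1}\qquad\text{and}\qquad K\left(\frac{(e+1)^2}n-2\right)\leq2e.
\]
The factor in parentheses is positive by assumption, and eliminating $K$ proves the theorem.
\end{IEEEproof}

The two asymptotic forms stated in \cite{GW} follow by substitution. For fixed $a>\sqrt2$ and $e=a\sqrt n$, we get $\delta\leq\frac{a^2}{s(a^2-2)}+\mathcal{O}(n^{-1/2})$. For fixed $0<a<1$ and $e=an$, we get $\delta\leq\frac1{s(1-a)}+\mathcal{O}(n^{-1})$.

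\section{Conclusion}

For $s\geq2$ and $e<n$, the tiles meeting a single cube of dimension $e+1$ already force $3e(e+1)\leq16n$. This simplifies the proof of the bounds of Guan and Wei, lowers their constant for $s\geq3$, removes their logarithmic factor for $s=2$, and eliminates their exceptional ranges for $s=2,3$.

The cube argument does not apply to $s=1$, because the entry $2$ then exceeds the error magnitude. In that case our bound, like theirs, needs an upper limit on $e/n$. We leave open whether every tiling by $V(n,e,1)$ with $e<n$ satisfies $e=\mathcal{O}(\sqrt n)$.

\begin{thebibliography}{99}

\bibitem{Cassuto} Y. Cassuto, M. Schwartz, V. Bohossian, and J. Bruck, ``Codes for asymmetric limited-magnitude errors with application to multilevel flash memories,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 4, pp. 1582--1595, 2010.

\bibitem{Schwartz} M. Schwartz, ``Quasi-cross lattice tilings with applications to flash memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 4, pp. 2397--2405, 2012.

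\bibitem{WSrec} H. Wei and M. Schwartz, ``Sequence reconstruction for limited-magnitude errors,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 7, pp. 4422--4434, 2022.

\bibitem{SteinSzabo} S. Stein and S. Szab\'o, \emph{Algebra and Tiling}. Mathematical Association of America, 1994.

\bibitem{ZLG} T. Zhang, Y. Lian, and G. Ge, ``On lattice tilings of $\Z^n$ by limited magnitude error balls $\mathcal{B}(n,2,1,1)$,'' arXiv:2301.05834, 2023.

\bibitem{LTWZ} K. H. Leung, R. Tao, D. Wang, and T. Zhang, ``On lattice tilings of $\Z^n$ by limited magnitude error balls $\mathcal{B}(n,2,k_1,k_2)$ with $k_1>k_2$,'' arXiv:2505.08495, 2025.

\bibitem{Xiao} A. Xiao, ``On lattice tilings by symmetric limited magnitude error balls: Q-polynomials and ideal characterization,'' arXiv:2611.02394, 2026.

\bibitem{WStile} H. Wei and M. Schwartz, ``On tilings of asymmetric limited-magnitude balls,'' \emph{European J. Combin.}, vol. 100, art. 103450, 2022. Theorem numbers refer to arXiv:2006.00198.

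\bibitem{GW} Z. Guan and H. Wei, ``Elias-type bounds for codes in the symmetric limited-magnitude error channel,'' arXiv preprint, January 2026.

\bibitem{Post} K. A. Post, ``Nonexistence theorems on perfect Lee codes over large alphabets,'' \emph{Information and Control}, vol. 29, pp. 369--380, 1975.

\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{Johnson} S. M. Johnson, ``A new upper bound for error-correcting codes,'' \emph{IRE Trans. Inf. Theory}, vol. 8, no. 3, pp. 203--207, 1962.

\end{thebibliography}

\end{document}
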